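# A Spearman–Brown bound for repeated polls in a reversible noisy DeGroot model with stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pollster who wants the average opinion of a society on a given day can choose when to interview as well as whom. We determine how much this freedom can be worth in the noisy DeGroot model with stubborn agents. We assume an undirected network with noise variances inversely proportional to the degrees, which makes the dynamics reversible, and we use linear estimators, which are optimal for Gaussian noise. The variance reduction is not submodular in the set of dated interviews. We bound it through the *folded* poll, which moves each interview to the target day or the day before, according to parity. If the folded poll explains a fraction $r$ of the variance, then a schedule of $m$ rounds, each lasting at most two consecutive days, explains at most $mr/(1+(m-1)r)$. This is best possible for every $m$ and $r$. We also show that a schedule is worth at most the sum of its folded rounds. For a panel interviewed on the last $d$ days, a greedy algorithm therefore attains a fraction of order $1/d$ of the optimum. We prove that this order cannot be improved in polynomial time unless P = NP.

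## I. Introduction

Surveys are often spread over time, and many return to the same respondents. When opinions evolve through social interaction, a second interview with one person carries information about people who were never interviewed. It is natural to ask how much better a well-timed survey can be than one taken all at once.

Raineri, Como and Fagnani [1] study surveys taken all at once. They observe $s$ agents of a noisy DeGroot model at equilibrium and maximize the resulting reduction in the variance of the average opinion. From the sign pattern of the precision matrix they deduce submodularity, and hence the greedy guarantee of [2]. Ma, Garnett and Schneider [3] had proved submodularity of this criterion for Gaussian fields with Laplacian precision. Recent work [4], [5] shows how diminishing returns for related criteria can fail under other sign patterns. All these results concern a single random vector.

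Once interviews have dates, the problem becomes one of sensor scheduling for a linear system. There the mean squared error is not supermodular [6], and for general systems the optimal steady-state error cannot be approximated within any constant factor unless P = NP [7]. The guarantees we know of either replace the error by a log-determinant [8] or have constants that depend on the spectra of the matrices involved [9], [10]. We are not aware of an earlier comparison between timed and simultaneous polls that is uniform over networks.

We make three contributions, all for linear estimators in the reversible model defined in Section II.

First, we compare any schedule with a poll taken on just two days. With $m$ rounds, the ratio of explained to unexplained variance grows by a factor of at most $m$. This is the gain that the formula of Spearman [11] and Brown [12] assigns to $m$ independent noisy readings of a constant. We also prove that a schedule is worth at most the sum of the two-day versions of its rounds. Neither bound involves the size or the spectrum of the network.

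Second, we show that the Spearman–Brown bound is sharp, and that a large gain requires some agents to be much more informative than the average agent.

Third, we determine, up to a constant factor, the best polynomial-time approximation ratio for selecting a panel, assuming P ≠ NP.

**Notation.** The transpose of $M$ is $M'$, the all-one vector is $\mathbf 1$, and $[w]$ is the diagonal matrix with diagonal $w$. The subscript $-\mathcal K$ selects the indices outside $\mathcal K$. Vector inequalities, the minimum $\wedge$, the maximum $\vee$ and the positive part $z^+$ are entrywise. We write $\preceq$ for the semidefinite order, and $\|Z\|$ for the $L^2$ norm of a random variable.

## II. Model and Problem Formulation

Consider a finite undirected graph with symmetric weights $W_{ij}\ge0$, self-weights allowed, and degrees $w_i=\sum_jW_{ij}$. The nodes consist of a globally reachable set $\mathcal S$ of stubborn agents and a set $\mathcal R$ of $n$ regular agents. As in [1], the regular opinions follow
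$$X(t+1)=AX(t)+Bu+V(t+1),\qquad A_{ij}=W_{ij}/w_i .$$
Here $Bu$ is the known constant input from the stubborn agents. The noise is centered, independent across agents and i.i.d. in time, with covariance $\Sigma=[\sigma^2]\succ0$.

The matrix $A$ is Schur stable. We take the stationary solution on $t\in\mathbb Z$, subtract its mean, and refer to $t$ as the day. From now on $W$ and $w$ are restricted to $\mathcal R$ in matrix formulas.

We call the model **reversible** if $w_i\sigma_i^2$ is the same for all $i\in\mathcal R$. This holds for equal degrees and identical noise. It also holds on any graph when each transmitted opinion suffers an independent error with variance inversely proportional to the weight of its link. *Reversibility is assumed unless stated otherwise.* A common rescaling of the noise changes none of our statements, so in general arguments we take $\Sigma=[w]^{-1}$.

The quantity to be estimated is
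$$Y=\frac1n\sum_{i\in\mathcal R}X_i(0),\qquad \nu=\operatorname{Var}(Y).$$
A **schedule** is a finite set $\mathcal P\subset\mathcal R\times\mathbb Z$ of interviews, which may fall before or after day $0$. Its mean squared error, variance reduction and explained fraction are
$$G(\mathcal P)=\min_\beta\Big\|Y-\sum_{(i,t)\in\mathcal P}\beta_{it}X_i(t)\Big\|^2,\qquad F(\mathcal P)=\nu-G(\mathcal P),\qquad \rho(\mathcal P)=\frac{F(\mathcal P)}{\nu}.$$
For Gaussian noise, $G$ is also the minimum over all estimators.

A **snapshot** is a subset of $\mathcal R\times\{0\}$; these are the polls of [1]. A **two-day poll** is a subset of $\mathcal U=\mathcal R\times\{-1,0\}$. Our goal is to bound the advantage of general schedules over these two classes.

## III. Preliminary Results

We first record the second-order structure of the process. The proofs are in Appendix A.

**Proposition 1.** *Let $C=(I-A^2)^{-1}\Sigma$.*

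1. *$\mathbb E[X(t)X(\tau)']=A^{|t-\tau|}C$, and this matrix is symmetric.*
2. *$X(t-1)-AX(t)$ has covariance $\Sigma$ and is uncorrelated with $X(\tau)$ for all $\tau\ge t$.*
3. *The opinions on two consecutive days, in either order, have precision matrix*
$$Q=\begin{pmatrix}[w]&-W\\-W&[w]\end{pmatrix}.$$
*If $x$ and $y$ are the two blocks of $f$, in either order, then*
$$f'Qf=x'C^{-1}x+(y-Ax)'\Sigma^{-1}(y-Ax).\tag{1}$$

**Remark 1.** In [1] the covariance is given as $\Sigma(I-A^2)^{-1}$ with no condition on $\Sigma$. That matrix need not be symmetric, so some relation between noise and weights is required. For equal degrees and identical noise it agrees with our $C$.

Let $a\in\mathbb R^{\mathcal U}$ equal $1/n$ on day $0$ and zero on day $-1$, so that $\nu=a'Q^{-1}a$.

**Proposition 2.**

1. *For every $c\in\mathbb R^{\mathcal U}$, the function $J(f)=f'Qf-2c'f$ satisfies*
$$J(f\wedge h)+J(f\vee h)\le J(f)+J(h).\tag{2}$$
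2. *For $\mathcal K\subseteq\mathcal U$,*
$$G(\mathcal K)=\max\{2a'f-f'Qf:\ f_{\mathcal K}=0\}.\tag{3}$$
*The maximizer $h^{\mathcal K}$ is nonnegative, and $a'h^{\mathcal K}=(h^{\mathcal K})'Qh^{\mathcal K}=G(\mathcal K)$.*
3. *$F$ is nondecreasing and submodular on two-day polls.*

Part 3 applies the mechanism of [1], [3] to $Q$. The next two examples show that the second day is needed and that submodularity can fail with a third.

**Example 1 (yesterday can be far better than today).** Join a hub $0$ to $N$ leaves, and each leaf to a stubborn agent, with unit weights and $\Sigma=[w]^{-1}$. Let $M$ be the mean opinion of the leaves. The dynamics gives
$$\operatorname{Var}M=\frac1N,\qquad \operatorname{Var}X_0=\frac2N,\qquad \operatorname{Cov}(M(0),X_0(-1))=\frac1N,$$
and the hub is uncorrelated with the leaves on the same day. Every single interview on day $0$ has $\rho\le2/N$, so a snapshot of $s$ agents has $\rho\le2s/N$. In contrast, $\rho(\{(0,-1)\})\to1/2$ as $N\to\infty$.

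**Example 2 (failure of submodularity).** Take the complete graph on three regular agents and one stubborn agent, with $\Sigma=I$. By Proposition 1, for $i\ne j$,
$$C_{ii}=\tfrac{27}{20},\qquad C_{ij}=\tfrac9{40},\qquad (AC)_{ij}=\tfrac{21}{40},\qquad (A^2C)_{ii}=\tfrac7{20},$$
and $\operatorname{Cov}(X_i(t),Y)=\frac35(\frac23)^{|t|}$.

Regress $X_2(-1)$ and $X_3(-1)$ on $X_1(0)$ and $X_1(-2)$. The two residuals have a common variance $v$, covariance $-27/272$ with each other, and covariance $9/68$ with $Y$. Each alone therefore adds $(9/68)^2/v$ to $F$. Together they add $2(9/68)^2/(v-27/272)$, which is more than twice as much.

## IV. Main Results

Despite Example 2, every schedule is controlled by two-day polls.

**Definition 1.** A **round** is a schedule contained in $\mathcal R\times\{t-1,t\}$ for some $t$. The **folding map** $\pi:\mathcal R\times\mathbb Z\to\mathcal U$ sends $(i,t)$ to $(i,0)$ if $t$ is even and to $(i,-1)$ if $t$ is odd. The **Spearman–Brown function** is
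$$\phi_m(r)=\frac{mr}{1+(m-1)r}.$$

Folding keeps the same respondents and does not increase the number of interviews. If all the days of $\mathcal P$ are even, then $\pi\mathcal P$ is a snapshot.

**Theorem 1.** *In a reversible model, let $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_m$ be a union of $m$ rounds. Then*

1. $F(\mathcal P)\le\sum_{k=1}^mF(\pi\mathcal P_k)$;
2. $\rho(\mathcal P)\le\phi_m(\rho(\pi\mathcal P))$.

*In particular, $F(\mathcal P)\le mF(\pi\mathcal P)$ and $G(\mathcal P)\ge G(\pi\mathcal P)/m$.*

The difficulty is that the best estimator may use coefficients of both signs to cancel disturbances. We move its coefficients toward day $0$ one day at a time, and track a function that depends only on their positive part. It serves as a storage function in the sense of Willems [13].

Two ingredients are classical. Inequality (2) underlies the strong subadditivity of capacity [14]. The link between synchronous updates and alternating updates on a doubled graph is familiar from Gibbs sampling [15].

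*Proof.* Fix $c,g\in\mathbb R^{\mathcal U}$ with $0\le c\le a$ and $g\ge0$, to be chosen at the end. Set
$$J(f)=f'Qf-2c'f,\qquad J_*=\min_{f\ge g}J(f),\qquad \Psi(z)=\min_{f\ge g}\{J(f)+2f'z^+\}-J_* .$$
The minima exist because $Q\succ0$.

**Step 1: $\Psi$ is subadditive.** Let $f$ and $h$ be the minimizers for $z$ and $v$. Both $f\wedge h$ and $f\vee h$ are at least $g$, so (2) gives
$$J(f\wedge h)\le J(f)+J(h)-J_*.$$
Since $f,h\ge0$, we also have $(f\wedge h)'(z+v)^+\le f'z^++h'v^+$. Hence
$$\Psi(z+v)\le\Psi(z)+\Psi(v).\tag{4}$$

**Step 2: moving by one day.** Write a vector of $\mathbb R^{\mathcal U}$ as $(p,q)$, with its two blocks in either order. We claim that
$$\Psi(p+A'q,\,0)\le\Psi(p,q)+q'\Sigma q.\tag{5}$$
Let $f=(x,y)$ be the minimizer for $(p,q)$, and put $\tilde f=(x,\,y+\Sigma q^+)$. Then $\tilde f\ge f\ge g$. By (1) and $c\ge0$,
$$J(\tilde f)\le J(f)+2(q^+)'(y-Ax)+(q^+)'\Sigma q^+ .$$
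Since $x$ and $A$ are nonnegative,
$$2x'(p+A'q)^+\le2x'p^++2(q^+)'Ax .$$
Adding these inequalities cancels the terms in $Ax$ and gives
$$J(\tilde f)+2x'(p+A'q)^+\le J(f)+2x'p^++2y'q^++(q^+)'\Sigma q^+.$$
As $\Sigma$ is diagonal, the last term is at most $q'\Sigma q$. This proves (5).

**Step 3: moving an estimator to day $0$.** Define $\Xi(t)\in\mathbb R^{\mathcal U}$ by $\Xi_{\pi(i,\tau)}(t)=X_i(\tau)$ for $\tau\in\{t-1,t\}$. Consider any finite sum $Z=\sum_kv_k'\Xi(t_k)$. Write $Z=z'\Xi(0)+Z^\perp$, with $Z^\perp$ uncorrelated with $\Xi(0)$. We claim that
$$\Psi(z)\le\|Z^\perp\|^2+\sum_k\Psi(v_k).\tag{6}$$

We modify the sum by operations that preserve $z$ and do not increase the right side of (6). Merging terms with the same $t_k$ is such an operation, by (4). After merging, choose a term $v'\Xi(T)$ with $|T|$ maximal, and suppose $T\ne0$.

- If $T>0$, write this term as $p'X(T-1)+q'X(T)$. It equals $(p+A'q)'X(T-1)+q'V(T)$. Regard the first summand as a function of $\Xi(T-1)$, and discard the second.
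- If $T<0$, write it as $p'X(T)+q'X(T-1)$. It equals $(p+A'q)'X(T)+q'(X(T-1)-AX(T))$. Regard the first summand as a function of $\Xi(T+1)$, and discard the second.

In both cases the discarded variable has variance $q'\Sigma q$. It is uncorrelated with $\Xi(0)$ and with every term that remains; in the second case this is Proposition 1(2). Thus $z$ is unchanged and $\|Z^\perp\|^2$ decreases by $q'\Sigma q$. The coefficient vector $(p,q)$ becomes $(p+A'q,0)$, so by (5) its value of $\Psi$ increases by at most the same amount.

After finitely many operations the sum is the single term $z'\Xi(0)$, for which (6) is an equality. This proves (6).

**Step 4: a lower bound on the error.** Every linear estimator based on $\mathcal P$ has the form $Z=\sum_{k=1}^mv_k'\Xi(t_k)$, with $v_k$ supported on $\pi\mathcal P_k$. Suppose $h_k\ge g$ vanishes on $\pi\mathcal P_k$. Then $\Psi(v_k)\le J(h_k)-J_*$.

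Let $f$ be the minimizer in $\Psi(z)$. Using $f\ge g\ge0$ and $c\le a$, we obtain
$$\begin{aligned}\|Y-Z\|^2&=(a-z)'Q^{-1}(a-z)+\|Z^\perp\|^2\\&\ge2f'(a-z)-f'Qf+\|Z^\perp\|^2\\&\ge2(a-c)'g-J_*-\Psi(z)+\|Z^\perp\|^2 .\end{aligned}$$
Together with (6), this yields
$$G(\mathcal P)\ge2(a-c)'g+(m-1)J_*-\sum_{k=1}^mJ(h_k).\tag{7}$$

**Step 5: two choices of $c$ and $g$.** For part 1, take $c=a$, $g=0$ and $h_k=h^{\pi\mathcal P_k}$. Then $J_*\ge-\nu$ and $J(h_k)=F(\pi\mathcal P_k)-\nu$. So (7) gives $G(\mathcal P)\ge\nu-\sum_kF(\pi\mathcal P_k)$.

For part 2, let $r=\rho(\pi\mathcal P)$ and $\bar G=G(\pi\mathcal P)=(1-r)\nu$. Take $c=0$ and $g=h_1=\dots=h_m=\lambda h^{\pi\mathcal P}$, with $\lambda>0$. Then $a'g=\lambda\bar G$ and $J(h_k)=\lambda^2\bar G$. For $f\ge g$, the Cauchy–Schwarz inequality gives
$$f'Qf\ge\frac{(a'f)^2}{\nu}\ge\frac{(a'g)^2}{\nu},$$
so $J_*\ge\lambda^2(1-r)\bar G$. Therefore (7) gives
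$$G(\mathcal P)\ge\bar G\,\big[2\lambda-\lambda^2(1+(m-1)r)\big].$$
Choosing $\lambda=1/(1+(m-1)r)$ yields $G(\mathcal P)\ge\nu(1-\phi_m(r))$.

The last two assertions follow from $\phi_m(r)\le mr$ and $1-\phi_m(r)\ge(1-r)/m$. ∎

The proof uses only $a\ge0$, so it applies to every nonnegatively weighted average of the opinions.

By Theorem 1, if the best two-day poll with $s$ interviews explains a fraction $r$, then no schedule with $s$ interviews in $m$ rounds explains more than $\phi_m(r)$. This cannot be improved.

**Theorem 2.** *Let $1\le m\le s$, $0<r<1$ and $\varepsilon>0$. There is a weighted network with equal degrees and identical noise in which*

1. *every two-day poll with at most $s$ interviews has $\rho\le r+\varepsilon$;*
2. *some $m$ interviews of a single agent, on even days $t\le0$, have $\rho\ge\phi_m(r)-\varepsilon$.*

*Proof.* See Appendix B. ∎

We now draw three consequences of Theorem 1. The first extends to all schedules the role of the two-hop intercentrality of [1],
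$$\eta_i=\frac{\big((I-A^2)^{-1}\mathbf 1\big)_i^2}{\big((I-A^2)^{-1}\big)_{ii}}.$$

**Corollary 1.** *Suppose the regular agents have equal degrees and $\Sigma=\sigma^2I$. Let $\mathcal K_t$ be the set of agents that $\mathcal P$ interviews on day $t$. Then*
$$F(\mathcal P)\le\sum_tF(\mathcal K_t\times\{0\})\le\frac{\sigma^2}{n^2}\sum_{(i,t)\in\mathcal P}\eta_i .$$

*Proof.* For $\mathcal K\subseteq\mathcal R$, let $\Gamma=C_{\mathcal R\mathcal K}(C_{\mathcal K\mathcal K})^{-1}C_{\mathcal K\mathcal R}$. The matrix $H=C^{-1}$ has nonpositive off-diagonal entries. Hence $C_{-\mathcal K\mathcal K}(C_{\mathcal K\mathcal K})^{-1}=-(H_{-\mathcal K-\mathcal K})^{-1}H_{-\mathcal K\mathcal K}$ is nonnegative, and so is $\Gamma$.

Here $A$ commutes with $C$, and $0\le A\mathbf 1\le\mathbf 1$. Thus
$$n^2F(\mathcal K\times\{-1\})=(A\mathbf 1)'\Gamma(A\mathbf 1)\le\mathbf 1'\Gamma\mathbf 1=n^2F(\mathcal K\times\{0\}).$$
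Theorem 1(1), with one round per day, gives the first inequality. The second follows from Proposition 2(3) and $F(\{(i,0)\})=\sigma^2\eta_i/n^2$. ∎

In this class, then, interviewing on $m$ days multiplies the best snapshot value by at most $m$. Theorem 2 with $r\to0$ shows that the factor $m$ is approached.

The second consequence limits the gain independently of the number of rounds. Let $\tau_i=\sqrt{C_{ii}}$, and define
$$r_{\max}=\max_{(i,t)\in\mathcal U}\operatorname{Corr}(X_i(t),Y),\qquad \bar r=\frac{\sum_i\tau_i\operatorname{Corr}(X_i(0),Y)}{\sum_i\tau_i}.$$

**Corollary 2.** *In a reversible model, for every schedule $\mathcal P$ there is a snapshot $\mathcal K$ with $|\mathcal K|\le|\mathcal P|$ and*
$$F(\mathcal P)\le\big(1+r_{\max}^2/\bar r^{\,2}\big)F(\mathcal K).$$
*The factor is $2$ if the symmetries of the network that preserve $\mathcal S$ act transitively on $\mathcal R$.*

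*Proof.* Let $s=|\mathcal P|\ge1$. Theorem 1(1), with one round per interview, gives $F(\mathcal P)\le\nu\min\{1,sr_{\max}^2\}$.

Put $\bar\tau=\frac1n\sum_i\tau_i$. Since $\nu=\frac1n\sum_i\operatorname{Cov}(X_i(0),Y)$, we have $\bar\tau=\sqrt\nu/\bar r$. Following [16], draw $s$ agents independently with probabilities proportional to $\tau_i$. Let $Z$ be the mean of the variables $\bar\tau X_i(0)/\tau_i$ over the sample.

On average over the draws, $\operatorname{Cov}(Z,Y)$ equals $\nu$, and $\|Z\|^2$ equals $(1-1/s)\nu+\bar\tau^2/s$. Averaging $2\lambda\operatorname{Cov}(Z,Y)-\lambda^2\|Z\|^2$ and optimizing $\lambda$ shows that some sample $\mathcal K$ satisfies
$$F(\mathcal K)\ge\frac{\nu}{1+1/(s\bar r^{\,2})}.$$
Dividing the two bounds proves the inequality. In the transitive case, the proof of Corollary 1 gives $r_{\max}=\bar r$. ∎

The third consequence covers arbitrary noise variances.

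**Corollary 3.** *On an undirected network, not necessarily reversible, let $\kappa=\max_iw_i\sigma_i^2/\min_iw_i\sigma_i^2$. Every union $\mathcal P$ of $m$ rounds satisfies $G(\mathcal P)\ge G(\pi\mathcal P)/(\kappa m)$.*

*Proof.* The error of a fixed linear estimator is a nonnegative linear combination of the $\sigma_i^2$. Let $\theta=\min_iw_i\sigma_i^2$, and let $G_0$ be the error function for $\Sigma=\theta[w]^{-1}$. Then $G_0\le G\le\kappa G_0$ on all schedules. Apply Theorem 1 to $G_0$. ∎

**Example 3 (reversibility cannot simply be dropped).** Take two regular agents with
$$A=I-\varepsilon\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad \sigma_1^2=\varepsilon^4,\qquad \sigma_2^2=\varepsilon,$$
and let $\mathcal P=\{(1,0),(1,-2)\}$. As $\varepsilon\to0$, the solution of $C=ACA'+\Sigma$ tends to $\frac1{24}\left(\begin{smallmatrix}1&2\\2&7\end{smallmatrix}\right)$. Hence $G(\pi\mathcal P)\to1/32$. On the other hand, in $L^2$,
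$$\frac{X_1(0)-X_1(-2)}{2\varepsilon}=X_2(0)-2X_1(0)+O(\sqrt\varepsilon).$$
So $G(\mathcal P)=O(\varepsilon)$, and two rounds reduce the error by an unbounded factor.

## V. Greedy Panel Design

A **panel** is a set of agents who are all interviewed on each of the last $d\ge2$ days. Selecting one means solving
$$\max_{\mathcal K\subseteq\mathcal R,\ |\mathcal K|\le s}F_d(\mathcal K),\qquad F_d(\mathcal K)=F(\mathcal K\times\{-d+1,\dots,0\}),\tag{8}$$
where $s\le n$. Consider the following algorithm, which looks only at the last two days.

1. Start from $\mathcal K_0=\emptyset$.
2. For $j=1,\dots,s$, obtain $\mathcal K_j$ by adding an agent $i\notin\mathcal K_{j-1}$ that maximizes $F_2(\mathcal K_{j-1}\cup\{i\})$.
3. Return $\mathcal K_s$.

It makes $O(ns)$ evaluations of $F_2$, whatever the value of $d$.

**Corollary 4.** *In a reversible model,*
$$F_d(\mathcal K_s)\ge\frac{1-1/e}{\lceil d/2\rceil}\,\max_{|\mathcal K|\le s}F_d(\mathcal K).$$

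*Proof.* By Proposition 2(3), $F_2$ is nondecreasing and submodular, with $F_2(\emptyset)=0$. So $\mathcal K_s$ attains a fraction $1-1/e$ of its constrained maximum [2]. The $d$ days form $\lceil d/2\rceil$ rounds, so Theorem 1 gives $F_2\le F_d\le\lceil d/2\rceil F_2$. ∎

One might expect to do much better by taking all $d$ days into account. In the worst case no efficient algorithm can.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every fixed $d>c_0$, it is NP-hard to find a panel attaining a fraction $c_0/d$ of the optimum of (8) in reversible models with rational weights.*

*Proof.* See Appendix C. ∎

## VI. Conclusions

For linear estimation in the reversible noisy DeGroot model, the Spearman–Brown function is the exact limit on what $m$ rounds can gain over a two-day poll. A schedule is also worth at most the sum of its folded rounds, although the objective is not submodular. The same order of magnitude governs computation: unless P = NP, the best polynomial-time guarantee for a $d$-day panel is $\Theta(1/d)$.

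Two questions remain open. Theorem 3 charges for respondents, and we have not determined the best approximation ratio when the budget counts interviews instead. For unequal values of $w_i\sigma_i^2$, Example 3 shows that Corollary 3 must depend on $\kappa$, but we do not know the sharp dependence.

## Appendix

### A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* With $\Sigma=[w]^{-1}$ we have $A\Sigma=\Sigma W\Sigma=\Sigma A'$. The stationary covariance is therefore
$$\sum_{k\ge0}A^k\Sigma(A')^k=\sum_{k\ge0}A^{2k}\Sigma=C.$$
Each $A^k\Sigma$ is symmetric, so each $A^\ell C$ is symmetric. This gives part 1.

For $\ell\ge0$, the covariance of $X(t-1)-AX(t)$ with $X(t+\ell)$ is $A^{\ell+1}C-A\cdot A^\ell C=0$. Its own covariance is $C-A^2C=\Sigma$. This gives part 2.

The vectors $X(t)$ and $X(t+1)-AX(t)$ are uncorrelated, with covariances $C$ and $\Sigma$. So the right side of (1) is the precision form of $(X(t),X(t+1))$. Since $C^{-1}=\Sigma^{-1}-A'\Sigma^{-1}A$, this form equals $x'[w]x+y'[w]y-2x'Wy$, which is symmetric in $x$ and $y$. ∎

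*Proof of Proposition 2.* The linear and diagonal terms contribute equally to the two sides of (2). For $i\ne j$ we have $Q_{ij}\le0$, and the rearrangement inequality gives
$$(f\wedge h)_i(f\wedge h)_j+(f\vee h)_i(f\vee h)_j\ge f_if_j+h_ih_j.$$
This proves part 1.

By the Schur complement formula, $G(\mathcal K)=a_{-\mathcal K}'(Q_{-\mathcal K-\mathcal K})^{-1}a_{-\mathcal K}$. This is (3), and it holds for any positive definite precision matrix. Outside $\mathcal K$, the maximizer is $(Q_{-\mathcal K-\mathcal K})^{-1}a_{-\mathcal K}$. It is nonnegative because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. This proves part 2.

Finally, $h^{\mathcal K}\wedge h^{\mathcal L}$ vanishes on $\mathcal K\cup\mathcal L$, and $h^{\mathcal K}\vee h^{\mathcal L}$ vanishes on $\mathcal K\cap\mathcal L$. So (2) and (3) give
$$G(\mathcal K\cup\mathcal L)+G(\mathcal K\cap\mathcal L)\ge G(\mathcal K)+G(\mathcal L).$$
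Monotonicity is immediate from the definition. ∎

### B. Proof of Theorem 2

Fix $0<\alpha<1$, put $\beta=\alpha(1-r)/r$, and let $N$ be large. The regular agents are a hub $0$ and leaves $1,\dots,N$. Each leaf is linked to the hub with weight $\alpha/N$ and to a stubborn agent with weight $\beta/N$. Self-weights bring all regular degrees to $1$, and $\Sigma=I$. Let $M$ be the mean opinion of the leaves.

**Step 1: the limit $N\to\infty$.** The pair $(X_0,\sqrt NM)$ evolves autonomously, with identity noise covariance and transition matrix
$$I-\begin{pmatrix}\alpha&-\alpha/\sqrt N\\-\alpha/\sqrt N&(\alpha+\beta)/N\end{pmatrix}.$$
The eigenvalues are $1-\beta/N+O(N^{-2})$ and $1-\alpha+O(N^{-1})$. The first has a unit eigenvector $\big(N^{-1/2}(1+o(1)),\,1+o(1)\big)$, and the two eigenmodes are uncorrelated autoregressions.

Consequently, on any fixed finite set of days, the covariances of $(Y,X_0(t))$ converge to those of $(U,\,U+\zeta(t))$. Here $U$ is uncorrelated with $\zeta$, and
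$$\operatorname{Var}U=\frac1{2\beta},\qquad \operatorname{Cov}(\zeta(t),\zeta(\tau))=\frac{(1-\alpha)^{|t-\tau|}}{\alpha(2-\alpha)}.$$

**Step 2: two-day polls.** By symmetry and monotonicity, it suffices to consider the hub and the leaves $1,\dots,s$, all interviewed on both days. The two opinions of leaf $j$ span the same space as
$$X_j(-1)/\sqrt N\qquad\text{and}\qquad X_j(0)-A_{jj}X_j(-1)=V_j(0)+\tfrac\alpha NX_0(-1).$$

The deviations $X_j-M$ are uncorrelated with the process $(X_0,M)$. Their covariance matrix is $(I-\mathbf 1\mathbf 1'/N)/(1-A_{jj}^2)$. Hence the displayed variables have limiting variances $1/(2\alpha+2\beta)$ and $1$. In the limit they are uncorrelated with each other, with those of other leaves, with $Y$ and with the hub.

The limiting covariance of the observations is nonsingular, so $\rho$ converges to the fraction of $\operatorname{Var}U$ explained by $U+\zeta(-1)$ and $U+\zeta(0)$. By symmetry the best estimator uses their mean, whose noise has variance $1/(2\alpha)$. The limit is therefore $\alpha/(\alpha+\beta)=r$.

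**Step 3: repeated interviews.** Interview the hub on days $0,-\ell,\dots,-(m-1)\ell$, with $\ell$ even. Let $N\to\infty$ and then $\ell\to\infty$. The errors $\zeta$ become uncorrelated, so
$$\frac{\rho}{1-\rho}\longrightarrow\frac{m\alpha(2-\alpha)}{2\beta}=\Big(1-\frac\alpha2\Big)\frac{mr}{1-r}.$$
Since $\phi_m(r)/(1-\phi_m(r))=mr/(1-r)$, it remains to choose $\alpha$ small, then $\ell$ large, then $N$ large. ∎

### C. Proof of Theorem 3

An instance of three-dimensional matching has $3k$ elements and a family of triples. We use the following theorem of Petrank [17]. *There are constants $\gamma>0$ and $\Delta$ such that, for instances in which each element lies in at most $\Delta$ triples, it is NP-hard to distinguish those with $k$ disjoint triples from those with at most $(1-\gamma)k$ disjoint triples.*

Encoding a perfect matching as an exact linear cancellation follows Natarajan [18]. Our task is to realize the cancellation in a reversible network, with a gap proportional to $d$.

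We may assume that every element lies in some triple, and that $k$ is large with $k\ge d$. Constants in $O(\cdot)$ depend only on $\gamma$ and $\Delta$.

**Step 1: the network.** Put $N=k^6$. Create a *crowd* $\mathcal N_e$ of $N$ agents for each element $e$, and one further crowd $\mathcal N_*$ of $N^2$ agents. To *attach* a node to a crowd means to link it to all members with equal weights summing to $1$.

- A single stubborn agent is attached to every $\mathcal N_e$.
- For each triple $T$, a *reporter* $T$ is attached to the three crowds of its elements.
- A reporter $0$ is attached to all $3k+1$ crowds.

Self-weights bring the degree of each crowd member to $1$. Set $\Sigma=[w]^{-1}$ and $s=k+1$. The construction has polynomial size.

**Step 2: the target.** Let $L=[w]-W$, and let $M$ be the mean opinion of $\mathcal N_*$. We have
$$C=\tfrac12L^{-1}+\tfrac12([w]+W)^{-1}.$$
All degrees are at least $1$, and the off-diagonal part of $W$ has squared Frobenius norm $O(k/N)$. Hence
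$$\tfrac12L^{-1}\preceq C\preceq\tfrac12L^{-1}+I.\tag{9}$$

The vector $L^{-1}\mathbf 1_{\mathcal N_*}/N^2$ equals $1+\frac2{3k}$ on $\mathcal N_*$, equals $\frac2{3k}$ at reporter $0$, and equals $\frac1{3k}$ elsewhere, as one checks by applying $L$. So $\operatorname{Var}M=\frac12+O(1/k)$.

There are $O(kN)$ regular agents outside $\mathcal N_*$. For each of them, $(L^{-1})_{ii}$ is the effective resistance to the stubborn agent, which is at most $2N$. By (9), $\|Y-M(0)\|=O(kN^{-1/2})$. The dynamics also gives $\|M(t+1)-M(t)\|=O(1/N)$. Therefore
$$\|Y-M(t)\|=O(k^{-2})\quad(-d\le t\le0),\qquad \nu=\tfrac12+O(1/k).\tag{10}$$

**Step 3: instances with a perfect matching.** Let the panel $\mathcal K$ consist of reporter $0$ and the reporters of the matching. The element crowds cancel exactly:
$$(3k+1)X_0(t)-3\sum_{T\text{ in the matching}}X_T(t)=M(t-1)+\xi(t).$$
Here $\xi(t)$ is a linear function of $V(t)$ with variance $6k+1$.

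Let $Z$ and $\bar\xi$ be the averages of the left side and of $\xi(t)$ over the $d$ days. By (10), in $L^2$,
$$Z=M(-d)+\bar\xi+O(k^{-2}),\qquad Y=M(-d)+O(k^{-2}).$$
The variable $\bar\xi$ is uncorrelated with $M(-d)$ and has variance $(6k+1)/d$. For large $k$ it follows that $\operatorname{Cov}(Y,Z)\ge1/3$ and $\|Z\|^2\le8k/d$. Thus
$$F_d(\mathcal K)\ge\frac{d}{72k}.\tag{11}$$

**Step 4: instances with no large matching.** Let $\mathcal K$ be any panel of at most $k+1$ agents. Call an element $e$ *free* if $\mathcal K$ contains no member of $\mathcal N_e$ and no reporter of a triple containing $e$.

The elements that are not free are covered by at most $k+1$ triples. A maximal disjoint subfamily of these has some size $\mu\le(1-\gamma)k$, and each remaining triple adds at most two elements. So at most $2(k+1)+\mu$ elements are covered, and the number $q$ of free elements is at least $\gamma k-2$.

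Let $p=1-|\mathcal K\cap\mathcal N_*|/N^2$, and define $f\in\mathbb R^{\mathcal R}$ as follows:

- $f=1/2$ on $\mathcal N_*\setminus\mathcal K$;
- $f=-p/(2q)$ on the crowds of free elements;
- $f=0$ on all other crowd members;
- at each reporter, $f$ is the weighted average of its neighbors.

Then $f$ vanishes at reporter $0$ and on all of $\mathcal K$. Also $\mathbf 1'f/n=\frac12-O(k/N)$.

The form $f'Lf$ is the sum of $W_{ij}(f_i-f_j)^2$ over all links, with $f=0$ at the stubborn agent. Links at $\mathcal N_*$ contribute at most $1/4$. The other links between distinct nodes have total weight $O(k)$, and $f$ differs by $O(1/k)$ across each. Hence $f'Lf\le\frac14+O(1/k)$.

The vector $Lf$ vanishes at the reporters. It is $O(N^{-2})$ on $\mathcal N_*$ and $O(1/N)$ on the other crowds. Hence $(Lf)'\Sigma(Lf)=O(k/N)$.

Now apply the variational formula (3) to the precision matrix of $(X(-d+1),\dots,X(0))$, using the test vector equal to $f$ on every day. As in (1), its quadratic form is
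$$f'C^{-1}f+(d-1)(f-Af)'\Sigma^{-1}(f-Af).$$
By (9) and $f-Af=\Sigma Lf$, this is at most
$$2f'Lf+d\,(Lf)'\Sigma(Lf)\le\tfrac12+O(1/k).$$
The mean squared error of the panel is therefore at least $\frac12-O(1/k)$. By (10), there is a constant $c_1$, depending only on $\gamma$ and $\Delta$, such that
$$F_d(\mathcal K)\le c_1/k.\tag{12}$$

The value of a given panel can be computed exactly in polynomial time. By (11) and (12), an algorithm that attains a fraction $c_0/d$ of the optimum, with $c_0=73c_1$, distinguishes the two kinds of instance. ∎

## References

[1] R. Raineri, G. Como and F. Fagnani, "Optimal selection of the most informative nodes for a noisy DeGroot model with stubborn agents," arXiv:2504.08622, 2025.

[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Programming*, vol. 14, 1978.

[3] Y. Ma, R. Garnett and J. Schneider, "Submodularity in batch active learning and survey problems on Gaussian random fields," arXiv:1209.3694, 2012.

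[4] M. J. Colbrook, "Nyström error beyond M-matrices: a minimal diagonally dominant obstruction," arXiv:2607.19282, 2026.

[5] "Signed precision graphs and diminishing returns of Gaussian measurements," arXiv:2612.10331, 2026.

[6] S. T. Jawaid and S. L. Smith, "Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems," *Automatica*, vol. 61, 2015.

[7] L. Ye, N. Woodford, S. Roy and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[8] V. Tzoumas, A. Jadbabaie and G. J. Pappas, "Sensor placement for optimal Kalman filtering: fundamental limits, submodularity, and algorithms," arXiv:1509.08146, 2015.

[9] L. F. O. Chamon, G. J. Pappas and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," arXiv:1912.03799, 2019.

[10] A. Das and D. Kempe, "Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection," *Proc. ICML*, 2011.

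[11] C. Spearman, "Correlation calculated from faulty data," *British J. Psychology*, vol. 3, 1910.

[12] W. Brown, "Some experimental results in the correlation of mental abilities," *British J. Psychology*, vol. 3, 1910.

[13] J. C. Willems, "Dissipative dynamical systems, part I: general theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[14] G. Choquet, "Theory of capacities," *Ann. Inst. Fourier*, vol. 5, 1954.

[15] J. Gonzalez, Y. Low, A. Gretton and C. Guestrin, "Parallel Gibbs sampling: from colored fields to thin junction trees," *Proc. AISTATS*, 2011.

[16] M. H. Hansen and W. N. Hurwitz, "On the theory of sampling from finite populations," *Ann. Math. Statist.*, vol. 14, 1943.

[17] E. Petrank, "The hardness of approximation: gap location," *Computational Complexity*, vol. 4, 1994.

[18] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.
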